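# The Limits of Tractable Bounds on the Value of Stochastic Modeling

Claude

*Autonomous unpublished manuscript*

## Abstract

Before paying for a stochastic model, a decision maker would like to know how much the model could improve on the solution of the mean value problem. Delage, Arroyo and Ye called this amount the value of stochastic modeling (VSM), gave two tractable upper bounds for it, and asked for tighter bounds. In this paper, we show that in the worst case a polynomial-time method cannot rule out either end of the interval that these bounds leave open, unless P = NP. Our main result concerns their airline fleet mix problem, with correlated profits and no rentals. With one hub, two aircraft types and a fleet of 64 aircraft, it is NP-hard to decide whether the VSM is zero or exactly equal to their semidefinite upper bound. Exact equality uses a singular covariance matrix; with a positive definite one it holds up to an exponentially small relative error. We also prove exact gaps for their general upper bound, and for the multi-period version of every bounded rational program with a finite first stage, a unique mean value decision and a positive VSM. For general linear recourse, a nearly maximal gap persists when the costs are known to be $r$-wise independent signs, for any fixed $r$.

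## 1 Introduction

Building a stochastic model takes data, expertise and time. Many planners therefore replace uncertain costs by their expected values and solve the resulting mean value problem (MVP). Delage, Arroyo and Ye [11] proposed to judge this shortcut by its worst-case regret over all distributions that agree with the available information. They called this regret the value of stochastic modeling (VSM).

Exact evaluation being hard, they developed a lower bound and two upper bounds. The first upper bound, $\mathcal{UB}_1$, uses the mean and the support. The second, $\mathcal{UB}_2$, applies to airline fleet composition and adds up one small moment problem per flight. In their three case studies the lower bounds were at most 0.02% of profit, while $\mathcal{UB}_2$ was between 1% and 7%. They left open the problem of narrowing this gap. One might expect progress to be easy, since $\mathcal{UB}_2$ ignores all covariances between flights and lets each flight choose its aircraft with hindsight.

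In this paper, we show that no narrowing can be guaranteed in polynomial time unless P = NP. For fleet mix problems with correlated profits and no rentals, it is NP-hard to distinguish
$$\mathrm{VSM}=0\qquad\text{from}\qquad \mathrm{VSM}=\mathcal{UB}_2>0$$
(Theorem 5.1). The instances have one hub, two aircraft types and 64 aircraft, and their second stage is solved by sorting. Their covariance matrix is singular. If it must be positive definite, the second alternative becomes $\mathrm{VSM}\ge(1-\epsilon)\,\mathcal{UB}_2$, where $\epsilon$ may be exponentially small. Section 4 gives companion results for three other kinds of distributional information.

The earlier hardness results that we know of for such quantities concern exact or highly accurate evaluation. This is the case for Theorem 4.3 of [11], which starts from Partition, for the mean–covariance problems of [4], and for the recent result of [14] on regret over Wasserstein balls. It is also the case for membership in correlation polyhedra [21, 9]. The impossibility results of [10] concern what moments fail to determine, whereas here the information determines the VSM and the obstacle is computational.

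Our proof is closest to the work of Guruswami, Raghavendra, Saket and Wu [17] and of Briët, Regev and Saket [7]. They construct subspaces that either contain a vector whose blocks are coordinate vectors, or contain only vectors whose blocks are mostly spread out. A subspace is not enough for our main result. To attain $\mathcal{UB}_2$, the reduction must output the exact covariance matrix of a random solution, without knowing any solution. For this we use the idea behind zero-knowledge probabilistically checkable proofs [12, 19]. Broadbent and Grilo [8] used that idea in a similar way for the consistency of quantum marginals. We then amplify the gap by a direct argument on tensor powers, which avoids the parallel repetition theorem in the spirit of [13, 2].

The paper is organized as follows. Section 2 fixes notation. Section 3 constructs the hard covariance matrices. Section 4 treats general two-stage programs, and Section 5 treats the fleet mix problem. Two proofs are deferred to the appendices.

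## 2 Two-Stage Programs and the Value of Stochastic Modeling

We consider the program
$$\underset{x\in\mathcal X}{\text{minimize}}\quad c_1^{\mathsf T}x+\mathbb E_F[h(x,\xi)],\qquad h(x,\xi):=\min_{y\in\mathcal Y(x)}\xi^{\mathsf T}C_2y,$$
where $\mathcal X$ and $\mathcal Y(x)$ are described by linear constraints, possibly with integrality requirements. The MVP replaces $\xi$ by its mean $\mu$. Let $(\hat x,\hat y)$ solve the MVP, and let
$$g_x(\xi):=c_1^{\mathsf T}(\hat x-x)+h(\hat x,\xi)-h(x,\xi)$$
be the advantage of $x$ over $\hat x$. For a set $\mathcal D$ of distributions with mean $\mu$,
$$\mathrm{VSM}:=\sup_{F\in\mathcal D}\ \sup_{x\in\mathcal X}\ \mathbb E_F[g_x(\xi)]\ \ge\ 0 .$$

We write $\mathcal D(\mathcal S,\mu)$ for the distributions on $\mathcal S$ with mean $\mu$, and $\mathcal D(\mathcal S,\mu,\Sigma)$ for those among them whose covariance matrix is $\preceq\Sigma$. Under any member of the latter set, $\xi-\mu$ lies in $\operatorname{range}(\Sigma)$ almost surely. The symbol $\operatorname{avg}$ denotes a uniform average over a finite index set.

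We rely on the following consequence of the PCP theorem.

**Theorem 2.1** (Petrank [20]). *There is a constant $\gamma_0\in(0,1)$ for which it is NP-hard to distinguish 3-colorable graphs from graphs in which every 3-coloring leaves at least a fraction $\gamma_0$ of the edges monochromatic.*

We call graphs of these two kinds *colorable* and *far*.

## 3 Hiding a Distribution Behind Its Covariance Matrix

### 3.1 A Small Gap

We first encode a coloring as a random collection of labels whose pairwise distributions can be computed from the graph alone. The proof is deferred to Appendix A. Set $L:=6^{20}$ and $\gamma:=\gamma_0/22$.

**Lemma 3.1.** *Given a graph, one can compute in polynomial time a set $U$, label sets $A_u$ with $|A_u|\le L$ for $u\in U$, and a rational matrix $M\succeq0$ indexed by the pairs $(u,\ell)$, $\ell\in A_u$, with the following properties.*

1. *The diagonal block of $u$ is $I/|A_u|$. For $b\in\operatorname{range}(M)$, the sum $\sigma(b):=\sum_\ell b_{u,\ell}$ does not depend on $u$.*
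2. *If the graph is colorable, there are random labels $\ell(u)\in A_u$ with $\mathbb P(\ell(u)=\ell,\ \ell(u')=\ell')=M_{(u,\ell),(u',\ell')}$ for all $u,u',\ell,\ell'$.*
3. *If the graph is far, $b\in\operatorname{range}(M)$ and $\sigma(b)\neq0$, then at least $\gamma|U|$ of the blocks $b_u$ have two entries of absolute value at least $|\sigma(b)|/(2L)$.*

### 3.2 A Large Gap

The tensor power $M^{\otimes k}$ is indexed by pairs $(v,\ell)$, where $v=(u_1,\dots,u_k)\in U^k$ and $\ell\in A_v:=A_{u_1}\times\dots\times A_{u_k}$. Its diagonal blocks are $I/|A_v|$. Property 2 carries over when an independent labeling is used in each position. Property 3 becomes much stronger, as we prove in Appendix B.

**Lemma 3.2.** *If the graph is far, every $a\in\operatorname{range}(M^{\otimes k})$ satisfies*
$$\operatorname{avg}_v\|a_v\|_\infty\ \le\ \frac{12L}{\sqrt{\gamma k}}\,\big(\operatorname{avg}_v\|a_v\|_2^2\big)^{1/2}.$$

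### 3.3 From Labels to Scenarios

We now turn labels into cost scenarios. For $\xi=(\xi_1,\dots,\xi_T)$ with blocks in $\mathbb R^d$, let $\operatorname{rms}(\xi):=(\operatorname{avg}_t\|\xi_t\|_2^2)^{1/2}$.

**Proposition 3.3.** *Fix $\delta>0$ and a list $z_1,\dots,z_q\in\mathbb Q^d$ with sum zero, and let $G$ be the uniform distribution on this list. Given a graph, one can compute in polynomial time an integer $T$ and a rational matrix $\Sigma\succeq0$ of order $dT$, whose diagonal blocks equal the covariance matrix of $G$, with the following properties.*

1. *If the graph is colorable, some random vector with covariance matrix $\Sigma$ has every block distributed as $G$.*
2. *If the graph is far, every $\xi\in\operatorname{range}(\Sigma)$ satisfies $\operatorname{rms}(\xi)\le2d\delta\,\|\xi\|_\infty$.*
3. *If the graph is far, $q=d$ and $z_j=2(e_j-\mathbf 1/d)$, then every $\xi\in\operatorname{range}(\Sigma)$ satisfies*
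$$\operatorname{avg}_t\|\xi_t\|_\infty\le\big((3/d)^{1/4}+\sqrt\delta\,\big)\operatorname{rms}(\xi).$$

**Proof:** Choose a constant $k$ with $12Lq\sqrt d/\sqrt{\gamma k}\le\delta$. Identify each $A_v$ with a subset of $\{1,\dots,L^k\}$, and read the indices of $z$ modulo $q$. The blocks are indexed by the pairs $t=(v,\omega)$ with $v\in U^k$ and $\omega\in\mathbb Z_q^{L^k}$. Thus $T=|U|^kq^{L^k}$ is polynomial in the size of the graph. For $a=(a^1,\dots,a^q)$, define
$$(\Omega a)_{v,\omega}:=\sum_{\ell\in A_v}\sum_{j=1}^q a^j_{v,\ell}\,z_{j+\omega_\ell},\qquad\Sigma:=\Omega\,\big(q^{-1}I_q\otimes M^{\otimes k}\big)\,\Omega^{\mathsf T}.$$
Since the diagonal blocks of $M^{\otimes k}$ are $I/|A_v|$, those of $\Sigma$ are $q^{-1}\sum_jz_jz_j^{\mathsf T}$.

Suppose that the graph is colorable. Draw the random labels $\ell(v)$ and an independent uniform $J\in\mathbb Z_q$. Let $a^j_{v,\ell}$ be the indicator of the event $\{J=j,\ \ell(v)=\ell\}$. Then $\mathbb E[aa^{\mathsf T}]=q^{-1}I_q\otimes M^{\otimes k}$. Each block $(\Omega a)_{v,\omega}=z_{J+\omega_{\ell(v)}}$ has distribution $G$, and in particular mean zero. This proves the first claim.

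Suppose now that the graph is far and $\xi\in\operatorname{range}(\Sigma)$. Then $\xi=\Omega a$ with every $a^j\in\operatorname{range}(M^{\otimes k})$, so
$$\xi_{v,\omega}=\sum_{\ell\in A_v}X_{v,\ell}(\omega_\ell),\qquad X_{v,\ell}(j):=\sum_{j'}a^{j'}_{v,\ell}\,z_{j'+j}.$$
For fixed $v$ and uniform $\omega$, the terms of this sum are independent and centered. Define
$$m_v:=\max_{\ell,j}\|X_{v,\ell}(j)\|_\infty,\qquad s_v^2:=\operatorname{avg}_\omega\|\xi_{v,\omega}\|_2^2=\frac1q\sum_{\ell,j}\|X_{v,\ell}(j)\|_2^2 ,$$
so that $\operatorname{avg}_vs_v^2=\operatorname{rms}(\xi)^2$. For each $j$ and each coordinate $i$, the array $(X_{v,\ell}(j)_i)_{v,\ell}$ lies in $\operatorname{range}(M^{\otimes k})$. We apply Lemma 3.2 to these $dq$ arrays, add the results, and use the Cauchy–Schwarz inequality to get
$$\operatorname{avg}_vm_v\le\frac{12L}{\sqrt{\gamma k}}\sqrt{dq}\,\big(q\operatorname{avg}_vs_v^2\big)^{1/2}\le\delta\operatorname{rms}(\xi).\tag{1}$$

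For the second claim, fix $v$ and $i$. The terms are centered and the $\omega_\ell$ can be chosen separately, so
$$\sum_\ell\max_j|X_{v,\ell}(j)_i|\le\sum_\ell\Big(\max_jX_{v,\ell}(j)_i-\min_jX_{v,\ell}(j)_i\Big)\le2\|\xi\|_\infty .$$
Hence $s_v^2\le2d\|\xi\|_\infty m_v$. Averaging over $v$ and using (1) proves the claim.

In the third claim, the vectors $X_{v,\ell}(j)$, $j\in\mathbb Z_q$, are the cyclic shifts of one vector. Every coordinate of $\xi_{v,\omega}$ therefore has variance $s_v^2/d$ over $\omega$. If a sum of independent centered terms bounded by $m$ has variance $w$, its fourth moment is at most $3w^2+m^2w$. It follows that
$$\operatorname{avg}_\omega\|\xi_{v,\omega}\|_\infty\le\big(\operatorname{avg}_\omega\|\xi_{v,\omega}\|_4^4\big)^{1/4}\le\big(3s_v^4/d+m_v^2s_v^2\big)^{1/4}\le(3/d)^{1/4}s_v+\sqrt{m_vs_v}.$$
Averaging over $v$, and using Cauchy–Schwarz and (1), completes the proof. □

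## 4 Hardness of Bounding the VSM

### 4.1 The Case of Known Mean and Support

When $\mathcal S$ is the unit $\ell_1$ ball centered at $\mu$, the bound of [11, Definition 4.8] for that ball is
$$\mathcal{UB}_1=\max_i\frac{\alpha(\mu+e_i)+\alpha(\mu-e_i)}2,\qquad\alpha(\xi):=c_1^{\mathsf T}\hat x+\xi^{\mathsf T}C_2\hat y-\min_{x\in\mathcal X}\{c_1^{\mathsf T}x+h(x,\xi)\}.$$
An exact gap for this bound needs only an elementary reduction, related to the hardness of polytope containment [15].

**Proposition 4.1.** *For programs with continuous variables, one first-stage variable, and $\mathcal D=\mathcal D(\mathcal S,\mu)$ with $\mathcal S$ as above, it is NP-hard to distinguish $\mathrm{VSM}=0$ from $\mathrm{VSM}=\mathcal{UB}_1>0$.*

**Proof:** We reduce from Not-All-Equal 3SAT [23], with $d\ge3$ variables taking values $\pm1$. Each clause is violated on two faces of $[-1,1]^d$. Let $Q_1,Q_2,\dots$ be all these faces. Take $\mathcal X=[0,1]$ and $c_1=0$. The second stage minimizes $(1-2/d)\,\xi_0w+\sum_{i=1}^d\xi_iy_i$ subject to the linear constraints
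$$y=y^0+\sum_{j\ge1}y^j,\quad y^0\in x[-1,1]^d,\quad y^j\in\lambda_jQ_j,\quad\lambda\ge0,\quad w=x+\sum_j\lambda_j\le1 .$$
Let $\mu=(1,0,\dots,0)$. The MVP solution sets every variable to zero. Since $|y_i|\le w\le 1$, with equality possible at $x=1$, we have $\alpha(\mu\pm e_i)=2/d$ for $i\ge1$. Also $\alpha(\mu\pm e_0)=0$. Thus $\mathcal{UB}_1=2/d$.

If the formula is unsatisfiable, the faces $Q_j$ contain every vertex of the cube. Every pair $(y,w)$ available at some $x$ is then available at $x=0$, and $\mathrm{VSM}=0$.

If $s$ is a solution, so is $-s$. Hence $|s^{\mathsf T}y|\le(d-2)w$ whenever $x=0$. Give probability one half to each of the points $\xi=(1,\pm s/d)$. At both, $h(0,\xi)=0$ and $h(1,\xi)=-2/d$, so the VSM attains its upper bound $2/d$. □

The gap in this proposition shrinks with $d$ relative to the costs. The gaps in all the remaining results are of the same order as the costs.

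### 4.2 The Case of Bounded Support and a Covariance Bound

The bound $\mathcal{UB}_1$ discards covariance information. We next show that such information is hard to exploit for a broad class of programs, as soon as the second stage is repeated. The *$T$-period version* of a program has the objective $c_1^{\mathsf T}x+\mathbb E_F[\operatorname{avg}_th(x,\xi_t)]$, where each $\xi_t$ has support in $\mathcal S$ and mean $\mu$. Its MVP decision is again $\hat x$.

Let $V$ be the VSM of the original program under $\mathcal D(\mathcal S,\mu)$. Without further information, the VSM of the $T$-period version is also $V$. With a bound $\Sigma$ on the covariance matrix of $(\xi_1,\dots,\xi_T)$, it lies in $[0,V]$.

**Theorem 4.2.** *Fix a program with rational data in which $\mathcal X$ is a finite set of integer vectors and each $\mathcal Y(x)$ is nonempty and bounded. Fix a rational polytope $\mathcal S\subset\mathbb R^d$ and a rational $\mu\in\mathcal S$. Suppose that $\hat x$ is the unique MVP decision and that $V>0$. Given $T$ and a covariance bound $\Sigma\succeq0$, it is NP-hard to distinguish whether the VSM of the $T$-period version is $0$ or $V$.*

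**Proof:** The convex hull of each $\mathcal Y(x)$ is a rational polytope. We can therefore cover $\mathcal S$ by finitely many rational polytopes on each of which every $g_x$ is affine. Moving probability mass to their vertices preserves the mean and the expectation of each $g_x$. For each $x$, maximizing $\mathbb E[g_x]$ is thus a finite rational linear program. Hence $V$ is attained, for some $x$, by the uniform distribution on a list $\mu+z_1,\dots,\mu+z_q$ of rational points of $\mathcal S$, with repetitions allowed.

Choose $\beta>0$ with $g_x(\mu)\le-\beta$ for all $x\neq\hat x$. Let $\Lambda$ be a common Lipschitz constant of the $g_x$, and let $R:=\max_{\xi\in\mathcal S}\|\xi-\mu\|_\infty$. Apply Proposition 3.3 to $z_1,\dots,z_q$, with $\delta$ so small that $2d\delta R\Lambda\le\beta$.

If the graph is colorable, the first claim gives an admissible distribution with regret $V$. If it is far, the second claim gives $\operatorname{avg}_t\|\xi_t-\mu\|_2\le2d\delta R$ almost surely under every admissible distribution. Then $\operatorname{avg}_tg_x(\xi_t)\le0$ for all $x$, and $\mathrm{VSM}=0$. □

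### 4.3 The Case of Limited Independence

With general linear recourse, the difficulty remains when the covariance matrix is the identity and all moments up to any fixed order are known. Consider programs whose recourse cost is $\xi^{\mathsf T}y$ with $y\in[-1,1]^d$, where $y=0$ is always feasible and auxiliary recourse variables have no cost. If the $\xi_i$ have mean zero and variance at most one, then
$$\mathrm{VSM}\le\sup_F\mathbb E_F\|\xi\|_1\le d .$$
This bound needs no computation, yet it is essentially the best one available.

**Theorem 4.3.** *Fix $\epsilon\in(0,1)$ and an integer $r\ge2$. For such programs, with $\mu=0$, continuous variables and one first-stage variable, it is NP-hard to distinguish the following cases.*

1. *The decision $\hat x$ is optimal for every $\xi\in\mathbb R^d$, so that $\mathrm{VSM}=0$.*
2. *The regret of $\hat x$ is at least $(1-\epsilon)d$ under a distribution in which any $r$ coordinates are independent fair signs.*

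**Proof:** Take a rational $\eta\in(0,\epsilon/2]$. Apply Proposition 3.3 to the scalar list $(1,-1)$ with $\delta=\eta/2$, and let $d:=T$. Construct in polynomial time a list $H$ of vectors in $\{\pm1\}^d$ whose uniform distribution has $r$-wise independent fair coordinates [1]. Take $\mathcal X=[0,1]$ and $c_1=\eta d$, so that $\hat x=0$. Writing $\circ$ for the entrywise product, let the recourse constraints be
$$y\in[-1,1]^d,\qquad\Sigma\,(s\circ y-u^s)=0,\quad\|u^s\|_1\le(\eta+x)d\qquad\forall\,s\in H .$$
At $x=1$ every $y$ in the cube is feasible. By linear programming duality, the least value of $\|u^s\|_1$ allowed by the equation is
$$\max\{p^{\mathsf T}(s\circ y)\ :\ p\in\operatorname{range}(\Sigma),\ \|p\|_\infty\le1\}.$$

If the graph is far, every such $p$ has $\|p\|_1\le d\operatorname{rms}(p)\le\eta d$. The whole cube is then feasible at $x=0$, and the first case holds.

If the graph is colorable, $\operatorname{range}(\Sigma)$ contains a vector $p\in\{\pm1\}^d$. Let $\xi=s\circ p$ with $s$ uniform in $H$. At $x=0$ every feasible $y$ has $\xi^{\mathsf T}y=p^{\mathsf T}u^s\ge-\eta d$. At $x=1$ the total cost is $\eta d-d$. The regret is therefore at least $(1-2\eta)d$. □

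**Remark 4.1.** The last two proofs use only the range of $\Sigma$ in an essential way. They build on the same phenomenon as the inapproximability of quadratic and norm maximization over polytopes [3, 6]. The next section allows unbounded support and uses the matrix $\Sigma$ itself.

## 5 Application to Fleet Mix Optimization

In the fleet mix problem of [11], an airline buys $x_k$ aircraft of type $k$ at unit cost $o_k$. It then observes the profit $p_f^k$ of serving each flight $f$ with each type $k$, and assigns aircraft so that every flight is served. As in the experiments of [11], the fleet cannot be adjusted once profits are observed.

Let $\hat k(f)$ be the type that the MVP solution assigns to flight $f$. The bound of [11, Definition 5.2 and Proposition 5.3] is
$$\mathcal{UB}_2=\nu_0+\sum_f\nu_f,\qquad\nu_f=\sup\ \mathbb E\Big[\max_kp_f^k-p_f^{\hat k(f)}\Big].$$
Here $\nu_0$ is the cost of $\hat x$ minus the cost of the cheapest fleet that can serve the schedule. The supremum is taken subject to the mean and covariance of flight $f$ alone, and [11] computes it through its dual semidefinite program.

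We use *wave schedules*. There is one hub, and every flight is a round trip from it. In each of $T$ waves, $n$ flights leave together and return before the next wave. An assignment is feasible exactly when, in each wave, type $k$ serves at most $x_k$ flights. With two types, the second stage is solved by sorting each wave by the differences $\Delta_{t,i}:=p_{t,i}^2-p_{t,i}^1$.

**Theorem 5.1.** *Consider wave schedules with $n=64$ and two aircraft types of equal cost, where the mean and a covariance bound for the profits are given.*

1. *It is NP-hard to distinguish $\mathrm{VSM}=0$ from $\mathrm{VSM}=\mathcal{UB}_2>0$.*
2. *If the covariance matrix is required to be positive definite, it is NP-hard to distinguish $\mathrm{VSM}=0$ from $\mathrm{VSM}\ge(1-\epsilon)\,\mathcal{UB}_2>0$. The reduction accepts any rational $\epsilon\in(0,10^{-4}]$ written in binary.*

*Both statements hold with unrestricted support, and with any support that contains all profit vectors with entries in $[0,4]$. With unrestricted support, they also hold when the covariance matrix is prescribed exactly.*

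**Proof:** We prove both statements together by allowing $\epsilon=0$.

*The instance.* Apply Proposition 3.3 with $d=q=n$, $z_j=2(e_j-\mathbf 1/n)$ and $\delta=10^{-5}$. Let $m:=-1+2/n=-0.96875$. The vector $m\mathbf 1+z_j$ has entry $+1$ in position $j$ and $-1$ elsewhere. Every diagonal entry of $\Sigma$ equals $1-m^2\le4/n$.

Give each $\Delta_{t,i}$ the mean $m$, and give $\Delta$ the covariance matrix
$$\Sigma_\epsilon:=(1-\epsilon/2)\,\Sigma+(\epsilon/2)(1-m^2)\,I .$$
Give the type 1 profits mean 2 and identity covariance, uncorrelated with $\Delta$. This determines the mean and covariance of $(p^1,p^2)$, and the covariance matrix is positive definite when $\epsilon>0$. Set $o_1=o_2=T$.

Rounding a fleet down preserves its feasible assignments, so we need only consider integer fleets with $x_1+x_2\ge n$. Since $m<0$, the unique MVP fleet is $\hat x=(n,0)$. The advantage of $x$ over $\hat x$ is
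$$g_x=\sum_{t=1}^T\ \max_{\substack{B\subseteq\{1,\dots,n\}\\ n-x_1\le|B|\le x_2}}\ \sum_{i\in B}\Delta_{t,i}\ -\ T(x_1+x_2-n).\tag{2}$$

*The upper bound.* No feasible fleet is cheaper than $\hat x$, so $\nu_0=0$. Each flight has $\mathbb E[\Delta_{t,i}^2]\le1$. As in Scarf's bound [22],
$$\mathbb E[\max(\Delta_{t,i},0)]\le\mathbb E[(1+\Delta_{t,i})^2]/4\le(1+m)/2=1/n,\tag{3}$$
with equality when $\Delta_{t,i}\in\{\pm1\}$. The quadratic in (3) is a dual solution, so the primal and dual values of $\nu_f$ both equal $1/n$. There are $nT$ flights, hence $\mathcal{UB}_2=T$. Equations (2) and (3) also confirm that $\mathrm{VSM}\le T$.

*Colorable graphs.* With probability $1-\epsilon/2$, let $\Delta=m\mathbf 1+\xi$, where $\xi$ is the random vector in the first claim of Proposition 3.3. Otherwise, let the $\Delta_{t,i}$ be independent signs with mean $m$. Independently, let the type 1 profits be independent and uniform on $\{1,3\}$. This distribution has exactly the prescribed mean and covariance, and all profits lie in $[0,4]$.

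For the fleet $x=(n-1,1)$, equation (2) gives $g_x=\sum_t\max_i\Delta_{t,i}$. This equals $T$ in the first event and is at least $-T$ in the second. Thus $\mathrm{VSM}\ge(1-\epsilon)T$, and $\mathrm{VSM}=T$ when $\epsilon=0$.

*Far graphs.* Take any distribution with the given mean that satisfies the covariance bound, and put $\xi:=\Delta-m\mathbf 1$. Let $P$ be the orthogonal projection onto $\operatorname{range}(\Sigma)$. Then
$$\mathbb E[\operatorname{rms}(P\xi)^2]\le\frac{\operatorname{tr}\Sigma_\epsilon}T\le4,\qquad\mathbb E[\operatorname{rms}(\xi-P\xi)^2]\le\frac{\operatorname{tr}((I-P)\Sigma_\epsilon)}T\le2\epsilon .$$
Since $(3/64)^{1/4}+\sqrt\delta<0.47$, the third claim of Proposition 3.3, applied to $P\xi$, yields
$$\mathbb E\big[\operatorname{avg}_t\max_i\Delta_{t,i}\big]\le m+0.47\cdot2+\sqrt{2\epsilon}\le-0.96875+0.94+0.015<0 .\tag{4}$$

A fleet $(n-j,j)$ has $g_x\le j\sum_t\max_i\Delta_{t,i}$, so $\mathbb E[g_x]\le0$ by (4). A fleet of more than $n$ aircraft has $\mathbb E[g_x]\le T-T=0$ by (2) and (3). Hence $\hat x$ is optimal under every admissible distribution.

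Finally, an admissible distribution exists: the Dirac measure at the mean if the covariance is bounded, and the normal distribution if it is prescribed. Therefore $\mathrm{VSM}=0$. □

**Corollary 5.2.** *Unless P = NP, every polynomial-time method that returns an interval guaranteed to contain the VSM returns one that contains all of $[0,\mathcal{UB}_2]$ on infinitely many instances with $\mathcal{UB}_2>0$. This remains true if the method may solve the MVP at unit cost for profit vectors of its choice.*

**Proof:** On the instances with $\epsilon=0$, a valid interval that omits either endpoint decides the problem of Theorem 2.1. Finitely many exceptions could be stored in a table. On these schedules the MVP is solved in polynomial time for any profit vector, by sorting the waves and trying the fleets with $0\le x_1,x_2\le64$. □

**Remark 5.1.** If the support is known to satisfy $|\Delta_{t,i}|\le1$, three aircraft suffice for the first statement of Theorem 5.1. Take $n=3$, $\epsilon=0$ and $\delta=1/25$. Then $m=-1/3$ and $\|\xi\|_\infty\le4/3$. For a far graph, the second claim of Proposition 3.3 gives $\operatorname{rms}(\xi)\le8\delta<1/3$. This replaces (4), and the rest of the proof is unchanged.

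## 6 Conclusion

We asked how far the bounds of [11] can be tightened. Unless P = NP, no polynomial-time method can always exclude either zero or $\mathcal{UB}_1$, and the same is true of $\mathcal{UB}_2$. For the fleet mix problem, this holds even when the only real decision is whether to exchange one aircraft out of 64.

These are worst-case statements, and the constants in our reduction are very large. They do not prevent better bounds on particular data. Our fleet instances also rely on correlation between waves, and we make no claim about fleet problems with uncorrelated flights. A guarantee for a tighter bound will have to use some such restriction on the information, since a simple schedule and an easy second stage are not enough.

## A Proof of Lemma 3.1

We express 3-coloring by equations over the symmetric group $S_3$, as is done for nonabelian groups in [16]. We then split the unknowns into shares and mask the resulting words by Kilian's method [18].

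**Equations.** Fix a transposition $\tau$ and a 3-cycle $\kappa$. Introduce an unknown $g_w\in S_3$ for each vertex $w$ and an unknown $g_e\in S_3$ for each edge $e$. The edge $e=\{w,w'\}$ has the equation
$$g_w\tau g_w^{-1}\cdot g_{w'}\tau g_{w'}^{-1}\cdot g_e\kappa g_e^{-1}=1 .\tag{5}$$
Regard the transposition $g_w\tau g_w^{-1}$ as the color of $w$. A product of two transpositions is a 3-cycle exactly when they differ. Hence (5) can be solved for $g_e$ exactly when $w$ and $w'$ have different colors.

**Tests.** Write each unknown as a product of three *shares*. The left side of (5) becomes a word $\lambda_{e,1}\cdots\lambda_{e,21}$ whose letters are shares, inverses of shares, or constants. Cyclically adjacent letters never involve the same share.

For $j\in\mathbb Z_{21}$, introduce a *mask* $r_{e,j}\in S_3$ and a *masked letter* $c_{e,j}\in S_3$. Shares, masks and masked letters are all called *symbols*. Each edge has 21 *link tests* and one *product test*:
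$$c_{e,j}=r_{e,j}^{-1}\,\lambda_{e,j}\,r_{e,j+1},\qquad\qquad c_{e,1}\cdots c_{e,21}=1 .$$
Let $U$ be the set of tests. Let $A_u$ be the set of assignments to the symbols of $u$ that pass $u$, so that $|A_u|\le6^{20}$. Two facts follow directly from the form of the tests.

- (i) Under the uniform distribution on $A_u$, the symbols of $u$ are uniform and pairwise independent.
- (ii) Two distinct tests have at most one symbol in common.

If all 22 tests of an edge pass, the masks cancel and (5) holds. For a far graph, every assignment to the symbols therefore fails at least $\gamma|U|$ tests.

Define the $(u,u')$ block of $M$ to be the uniform distribution on the pairs in $A_u\times A_{u'}$ that agree on their common symbols. The diagonal blocks are $I/|A_u|$.

**Positive semidefiniteness and Property 1.** Let $f=(f_u)$, with $f_u:A_u\to\mathbb R$. By (i), $f_u$ has an orthogonal decomposition under the uniform distribution,
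$$f_u(\ell)=\bar f_u+\sum_{y\in u}f_{u,y}(\ell_y)+f_u^\perp(\ell).$$
Here $y$ ranges over the symbols of $u$, $\bar f_u$ is the mean, and $f_{u,y}(g):=\mathbb E[f_u\mid\ell_y=g]-\bar f_u$.

By (ii), the $(u,u')$ term of $f^{\mathsf T}Mf$ for $u\ne u'$ is $\bar f_u\bar f_{u'}$, plus $\langle f_{u,y},f_{u',y}\rangle$ if the tests have a symbol $y$ in common. With inner products and norms taken under uniform distributions, we obtain
$$f^{\mathsf T}Mf=\Big(\sum_u\bar f_u\Big)^2+\sum_y\Big\|\sum_{u\ni y}f_{u,y}\Big\|^2+\sum_u\|f_u^\perp\|^2\ \ge\ 0 .$$

This expression vanishes when $f_u=1$, $f_{u'}=-1$ and all other blocks are zero. It also vanishes when $f_u$ and $-f_{u'}$ are the indicators that a common symbol $y$ equals $g$, and all other blocks are zero. These vectors lie in the kernel of $M$. Consequently, for $b\in\operatorname{range}(M)$, the sum $\sigma(b)$ does not depend on $u$, and
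$$\beta_y(g):=\sum_{\ell\in A_u:\ \ell_y=g}b_{u,\ell}$$
is the same for all tests $u$ that contain $y$.

**Property 2.** Fix a solution of the equations (5). Independently for each unknown, draw its three shares uniformly subject to their product. Draw all masks independently and uniformly, and define the masked letters by the link tests. Every test then passes. Let $\ell(u)$ be the resulting assignment to the symbols of $u$.

Two link tests involve at most two distinct shares, and any two distinct shares are independent and uniform. The shares and masks in the two tests are thus jointly uniform. They parametrize the agreeing pairs, so the pair of labels has the required distribution.

For the product test of $e$, condition on all shares, on the masks of the other edges, and on any one mask $r_{e,j}$. The recursion $r_{e,i+1}=\lambda_{e,i}^{-1}r_{e,i}c_{e,i}$ gives a bijection between the values of the other twenty masks of $e$ and the assignments that pass the product test. The label of this test is therefore uniform and independent of everything on which we conditioned.

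In particular, it is independent of the label of any test of another edge. Moreover, together with $r_{e,j}$ and the share in $\lambda_{e,j}$, if there is one, it parametrizes the agreeing pairs for the product test and the $j$-th link test of $e$. These parameters are jointly uniform. This covers all pairs of tests.

**Property 3.** Write $\sigma=\sigma(b)\neq0$. Call $u$ *pure* if $b_u$ has at most one entry of absolute value at least $|\sigma|/(2L)$. For a pure $u$, let $\ell^*$ index an entry of largest absolute value. The absolute values of the other entries add up to less than $|\sigma|/2$. For each symbol $y$ of $u$, it follows that $\ell^*_y$ is the unique $g$ with $|\beta_y(g)|>|\sigma|/2$.

Since $\beta_y$ does not depend on $u$, the labels $\ell^*$ of the pure tests agree with one another. They extend to an assignment that passes every pure test. If the graph is far, at least $\gamma|U|$ tests are therefore not pure. □

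## B Proof of Lemma 3.2

Let $W:=\operatorname{avg}_v\|a_v\|_2^2$. Fix $\theta>0$ and put $\theta':=\theta/(4L)$. Call a label $\ell\in A_v$ *heavy* if $|a_{v,\ell}|\ge\theta'$. Call the pair $(v,i)$ *split* if two heavy labels of $v$ differ in position $i$ and nowhere else.

We first show that few pairs are split, by the argument behind Bondy's theorem [5]. Fix $v$. For each $i$ such that $(v,i)$ is split, join one witnessing pair of heavy labels by an edge. The resulting graph has no cycle, because along a cycle some position would change exactly once. It therefore has no more edges than there are heavy labels, and there are at most $\|a_v\|_2^2/\theta'^2$ of those. For uniform $v$ and $i$, this gives
$$\mathbb P\big((v,i)\text{ is split}\big)\le\frac{W}{k\theta'^2}=\frac{16L^2W}{k\theta^2}.\tag{6}$$

Next suppose that $|a_{v,\ell}|\ge\theta$ and that $(v,i)$ is not split. Write $v^{i\to u}$ for $v$ with its $i$-th entry replaced by $u$, and similarly for labels. Since $\operatorname{range}(M^{\otimes k})=\operatorname{range}(M)^{\otimes k}$, the slice
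$$b_{u,\lambda}:=a_{v^{i\to u},\ \ell^{i\to\lambda}}$$
lies in $\operatorname{range}(M)$. Its block at the $i$-th entry of $v$ has one entry of absolute value at least $\theta$, and all its other entries have absolute value below $\theta'$. Thus $|\sigma(b)|\ge\theta-L\theta'\ge\theta/2$.

By Property 3 of Lemma 3.1, at least a fraction $\gamma$ of the blocks $b_u$ have two entries of absolute value at least $\theta'$. For each such $u$, the pair $(v^{i\to u},i)$ is split. We have shown that, for all $v$ and $i$,
$$\mathbb 1\{\|a_v\|_\infty\ge\theta\}\le\mathbb 1\{(v,i)\text{ is split}\}+\gamma^{-1}\operatorname{avg}_u\mathbb 1\{(v^{i\to u},i)\text{ is split}\}.$$

When $v$, $i$ and $u$ are independent and uniform, so is the pair $(v^{i\to u},i)$. Averaging and using (6) gives
$$\mathbb P(\|a_v\|_\infty\ge\theta)\le B/\theta^2,\qquad B:=\frac{32L^2W}{\gamma k}.$$
Integrating over $\theta$, we conclude that
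$$\operatorname{avg}_v\|a_v\|_\infty\le\int_0^\infty\min(1,B/\theta^2)\,d\theta=2\sqrt B\le\frac{12L}{\sqrt{\gamma k}}\sqrt W.\qquad\square$$
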